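# Exact Influence and Maximum Bias of Support Vector Machines with Capped Losses

Claude

*Autonomous unpublished manuscript*

Qi and Yang explained the robustness of the capped asymmetric elastic net support vector machine (CaENSVM) through its influence function. Their formula presupposes that this function exists and contains an unevaluated term. We prove existence and give a closed formula for a broad class of bounded nonsmooth losses and arbitrary kernels, under explicit regularity conditions. Contrary to the published conclusion, the influence function of the linear machine is unbounded in dimension at least two. We then determine the worst effect of a fraction $\epsilon$ of outliers. For continuous kernels on connected domains it has order $\epsilon$ or $\sqrt\epsilon$, and an explicit criterion decides which. For the linear CaENSVM we find the whole set of displacements that outliers of norm at most $R$ can cause. As $\epsilon\to0$ and $R\to\infty$ at any relative rate, this set is asymptotically the intersection of two ellipsoids in a hyperplane. The description extends to samples, down to a single unrestricted outlier, and no estimator improves on the rate $\sqrt\epsilon$ under a second moment bound.

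## 1. Introduction

The support vector machine (SVM) of Cortes and Vapnik [1] fits a classifier by minimizing a ridge penalty plus a margin loss. When the loss is unbounded, a few outliers can dominate the fit. This has led to bounded losses, including the ramp loss [2], the rescaled hinge loss [3], the capped asymmetric elastic net (CaEN) loss of Qi and Yang [4], and the bounded elastic net losses of Du and Yang [5, 6]. The papers [4–6] justify their methods by Hampel's influence function [7]. Two questions remain.

The first concerns the influence function itself. Christmann and Steinwart [8] established it for smooth convex losses and bounded kernels. Christmann and Van Messem [9] studied a Bouligand version for nonsmooth convex losses. Koo et al. [10] showed that the kink of the hinge loss contributes a surface integral to the Hessian of the linear SVM risk. The formulas in [4–6] concern nonconvex losses, but they assume existence and leave the effect of the kinks unevaluated.

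The second concerns the worst outlier. The estimate in [4, Corollary 1] grows with the norm of the contaminating point, so it is not a uniform bound. Wang et al. [11] also remark, in an adversarial ramp model, that bounded loss need not give bounded influence. The appropriate measure is then Huber's maximum bias [12]. For linear regression with bounded losses, it was studied by Martin et al. [13], Yohai and Zamar [14], and Berrendero and Zamar [15]. The order $\sqrt\epsilon$ is known in that setting, and we borrow from that work the idea of a distant outlier fitted exactly by a competing parameter. For a trimmed SVM, Kanamori et al. [16] computed the breakdown point.

The main contributions of this paper are the following.

(i) We prove that the influence function exists and compute it, including at the kinks (Theorem 1). This completes [4, Theorem 1], extends it to other losses and to kernels, and corrects [4, Corollary 1].

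(ii) We give a necessary and sufficient condition for maximum bias of order $\epsilon$, and show that the alternative is $\sqrt\epsilon$ (Theorem 2). A bounded influence function does not suffice for order $\epsilon$.

(iii) We replace the derivative at one fixed outlier by an asymptotically exact description of what all contaminations can do to the linear CaENSVM, for populations and for samples (Theorems 3 and 4). It gives the complete transition from linear to square-root bias, with constants.

(iv) We show that the rate $\sqrt\epsilon$ is minimax optimal under a second moment bound (Theorem 5). We also characterize the attainable separating hyperplanes without any regularity assumption (Proposition 1).

Section 2 recalls the CaENSVM. Section 3 introduces the general model and expands its risk. Section 4 contains the main results, Section 5 gives two examples, and Section 6 concludes.

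## 2. Background

Let $\phi$ be a measurable map from the input space $\mathcal X$ to a separable real Hilbert space $H$, and let $K(x,x')=\langle\phi(x),\phi(x')\rangle$. An observation $(x,y)$ with $y=\pm1$ is represented by $z=y\phi(x)$. The *linear kernel* means $\mathcal X=H$ and $\phi(x)=x$. We write $z\otimes z$ for the operator $h\mapsto\langle z,h\rangle z$.

### 2.1. SVM with CaEN Loss

For $\theta,\tau\in[0,1]$, the asymmetric elastic net loss is the convex function

$$a(u)=\begin{cases}\frac\theta2u^2+(1-\theta)u,&u\ge0,\\ \tau\left(\frac\theta2u^2-(1-\theta)u\right),&u<0.\end{cases}\tag{1}$$

For $s>0$, the CaEN loss [4] and its largest slope are

$$l(u)=\min\{a(u),s\},\qquad L=\sqrt{(1-\theta)^2+2\theta s}.\tag{2}$$

The solutions of $a(u)=s$ are denoted by $u_1<0<u_2$, with $u_1$ omitted if $\tau=0$. The choice $\theta=\tau=0$ gives the ramp loss.

For a loss $l$, a distribution $G$ and $\lambda>0$ (written $1/c$ in [4]), put

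$$J_G(w)=\frac\lambda2\|w\|^2+\int l(1-\langle w,z\rangle)\,dG.\tag{3}$$

Let $S(G)$ be the set of global minimizers of $J_G$.

### 2.2. Influence Function

Let $F$ be the clean distribution, with minimizer $w_0$, and put $F_{\epsilon,Q}=(1-\epsilon)F+\epsilon Q$. When $Q$ is the point mass at $z_0$ and $w_\epsilon\in S(F_{\epsilon,Q})$, the influence function is

$$\operatorname{IF}(z_0)=\lim_{\epsilon\downarrow0}\frac{w_\epsilon-w_0}{\epsilon}.\tag{4}$$

Assuming that the limit exists, [4, Theorem 1] states for the linear CaENSVM that

$$\operatorname{IF}(z_0)=W_0^{-1}\bigl(l'(1-\langle w_0,z_0\rangle)z_0-\lambda w_0+\gamma_0\bigr).\tag{5}$$

Here $W_0=\lambda I+\int l''(1-\langle w_0,z\rangle)\,z\otimes z\,dF$, and $\gamma_0$ is an integral of derivatives of unspecified subgradients.

## 3. Bounded Loss-Based SVM

### 3.1. The Model

**Definition 1.** A continuous loss $l:\mathbb R\to[0,s]$ is *admissible* if:

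- it is nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,\infty)$, with $l(0)=0$, $l(1)>0$ and $l(+\infty)=s$;
- outside a finite set $\mathcal K$ it is $C^2$, and $l''(u)$ and $(1+|u|)l'(u)$ are bounded.

The losses of [2–5] are admissible, as is that of [6] when its insensitivity parameter is less than one. From now on $l$ is admissible. For $\kappa\in\mathcal K$, put $j_\kappa=l'(\kappa+)-l'(\kappa-)$. The CaEN loss has $\mathcal K=\{u_1,0,u_2\}$ and

$$j_{u_1}=-\sqrt{\tau^2(1-\theta)^2+2\tau\theta s},\qquad j_0=(1+\tau)(1-\theta),\qquad j_{u_2}=-L.$$

By bounded convergence, the integral in (3) is weakly sequentially continuous in $w$. Every minimizing sequence therefore has a subsequence converging weakly to a minimizer. Its norms must converge too, so the convergence is strong. In particular, $S(G)\neq\emptyset$.

Let $Z=y\phi(x)$ with $(x,y)\sim F$, and write $J=J_F$.

**Assumption 1.** $\mathbb E\|Z\|^2<\infty$, and $J$ has a unique minimizer $w_0$, which is nonzero.

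Put $f_0(x)=\langle w_0,\phi(x)\rangle$ and $U=1-\langle w_0,Z\rangle$. The next assumption asks for a density at the kinks only.

**Assumption 2.** For each $\kappa\in\mathcal K$, we have $\Pr(U=\kappa)=0$, and the two families of measures

$$\nu_t^\pm(A)=t^{-1}\Pr\bigl(0<\pm(U-\kappa)\le t,\ Z\in A\bigr)\tag{6}$$

converge weakly to the same finite measure $\nu_\kappa$ as $t\downarrow0$. Moreover, $\limsup_{t\downarrow0}\int\|z\|^q\,d\nu_t^\pm<\infty$ for some $q>2$.

Define

$$M_\kappa=\int z\otimes z\,d\nu_\kappa,\qquad W=\lambda I+\mathbb E[l''(U)Z\otimes Z]+\sum_{\kappa\in\mathcal K}j_\kappa M_\kappa.\tag{7}$$

For example, Assumption 2 holds if $Z$ has a continuous density $\rho(z)=O(\|z\|^{-p-3})$ on $\mathbb R^p$. In that case $M_\kappa$ is the surface integral of $zz^T\rho(z)/\|w_0\|$ over $\{\langle w_0,z\rangle=1-\kappa\}$, as in [10].

**Assumption 3.** $W$ is invertible.

For the CaEN loss, Theorem 1(iii) shows that Assumption 3 is necessary. Section 5.1 verifies all three assumptions for Gaussian classes. They are in force unless stated otherwise. The letter $C$ denotes constants independent of $\epsilon$, of the contamination and of the sample size.

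### 3.2. Second-Order Expansion

**Lemma 1.** *Under Assumptions 1 and 2, $\mathbb E[l'(U)Z]=\lambda w_0$ and*

$$J(w_0+h)-J(w_0)=\tfrac12\langle h,Wh\rangle+o(\|h\|^2).\tag{8}$$

*If Assumption 3 also holds, then $\|h\|_W=\langle h,Wh\rangle^{1/2}$ is an equivalent norm, and for some $\mu>0$,*

$$J(w_0+h)-J(w_0)\ge\mu\|h\|^2\quad\text{for all }h\in H.\tag{9}$$

*Proof.* By weak compactness, it suffices to prove the expansion along sequences $h_n=r_ne_n$ with $r_n\downarrow0$, $\|e_n\|=1$ and $e_n\rightharpoonup e$. Write $l(u)=l_0(u)+\sum_\kappa j_\kappa(u-\kappa)_+$. Then $l_0'$ is Lipschitz and $l_0''=l''$ outside $\mathcal K$. Since $U\notin\mathcal K$ almost surely, dominated convergence gives the second-order expansion of the $l_0$ term.

Fix $\kappa$, and put $V=U-\kappa$ and $b=\langle h_n,Z\rangle$. Almost surely,

$$(V-b)_+-V_++b\mathbf 1_{V>0}=(b-V)_+\mathbf 1_{V>0}+(V-b)_+\mathbf 1_{V<0}.$$

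Fubini's theorem gives

$$r_n^{-2}\,\mathbb E[(b-V)_+\mathbf 1_{V>0}]=\int_0^\infty t\,\nu^+_{r_nt}\{z:\langle e_n,z\rangle>t\}\,dt.\tag{10}$$

Fix a small $\delta>0$. For $t>\delta/r_n$, the integrand is at most $\delta^{-1}t\Pr(\|Z\|>t)$, so this range contributes $o(1)$. For $t\le\delta/r_n$, it is at most the integrable function $C\min(t,t^{1-q})$.

We have $\langle e_n,z_n\rangle\to\langle e,z\rangle$ whenever $z_n\to z$. By the extended continuous mapping theorem, the integrand tends to $t\,\nu_\kappa\{\langle e,z\rangle>t\}$ for all but countably many $t$. Thus (10) tends to $\frac12\int\langle e,z\rangle_+^2\,d\nu_\kappa$. The term with $V<0$ gives the negative part in the same way. Their sum is $\frac12\langle e,M_\kappa e\rangle=\lim\frac12\langle e_n,M_\kappa e_n\rangle$.

This proves (8) with the additional term $\langle\lambda w_0-\mathbb E[l'(U)Z],h\rangle$. Minimality forces that term to vanish and gives $W\succeq0$. If $W$ is invertible, it is therefore bounded below by a positive multiple of $I$. Then (9) holds for small $h$ by (8) and for large $h$ by the penalty. It holds in between because every minimizing sequence converges to $w_0$. □

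**Lemma 2.** *Let $\epsilon\le1/2$, $R\in[1,\infty]$ and $Q(\|z\|\le R)=1$. Every $w_0+h\in S(F_{\epsilon,Q})$ satisfies $\|h\|\le C\min(\epsilon R,\sqrt\epsilon)$.*

*Proof.* The contaminated objective is $(1-\epsilon)J+\epsilon J_Q$. Comparison with $w_0$ gives

$$(1-\epsilon)[J(w_0+h)-J(w_0)]\le\epsilon\lambda\|w_0\|\|h\|+\epsilon\int\bigl[l(1-\langle w_0,z\rangle)-l(1-\langle w_0+h,z\rangle)\bigr]dQ.\tag{11}$$

The integral is at most $\min(s,CR\|h\|)$. Now apply (9). □

## 4. Properties of Bounded Loss-Based SVM

### 4.1. Influence Function

For a contaminating point $z_0$, put

$$u_0=1-\langle w_0,z_0\rangle,\qquad\psi_\pm=l'(u_0\pm),\qquad k(\psi)=W^{-1}(\psi z_0-\lambda w_0).$$

**Theorem 1** (influence function). *The following hold for every choice of the minimizers $w_\epsilon$.*

*(i) If $\psi_-\le\psi_+$, the limit (4) exists in norm and equals $k(\psi^*)$, where $\psi^*$ minimizes $\|k(\psi)\|_W$ on $[\psi_-,\psi_+]$. In particular, if $l$ is differentiable at $u_0$, then*

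$$\operatorname{IF}(z_0)=W^{-1}\bigl(l'(u_0)z_0-\lambda w_0\bigr).\tag{12}$$

*(ii) If $\psi_->\psi_+$, the limit is whichever of $k(\psi_-)$ and $k(\psi_+)$ has the larger $W$-norm. If the norms are equal, the distance from the difference quotient to this pair tends to zero.*

*(iii) For the CaEN loss, suppose that Assumptions 1 and 2 hold and Assumption 3 fails. Then $\|w_\epsilon-w_0\|/\epsilon\to\infty$ for a set of points $z_0$ of positive $F$-probability.*

*Proof.* Put $\Gamma_\psi(k)=\frac12\langle k,Wk\rangle+\langle\lambda w_0-\psi z_0,k\rangle$, and define

$$\Gamma=\begin{cases}\max_{\psi\in[\psi_-,\psi_+]}\Gamma_\psi,&\psi_-\le\psi_+,\\ \min(\Gamma_{\psi_-},\Gamma_{\psi_+}),&\psi_->\psi_+.\end{cases}$$

By (8), the increment of the contaminated objective from $w_0$ to $w_0+\epsilon k$, divided by $\epsilon^2$, tends to $\Gamma(k)$ uniformly on bounded sets. Hence, along any sequence on which $k_\epsilon=(w_\epsilon-w_0)/\epsilon$ is bounded,

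$$\limsup\Gamma(k_\epsilon)\le\inf\Gamma.\tag{13}$$

Under Assumption 3, $k_\epsilon$ is bounded by Lemma 2, and

$$\Gamma_\psi(k)=\tfrac12\|k-k(\psi)\|_W^2-\tfrac12\|k(\psi)\|_W^2.$$

This identity and (13) prove (ii).

For (i), put $k^*=k(\psi^*)$. Optimality of $\psi^*$ gives $(\psi-\psi^*)\langle z_0,k^*\rangle\ge0$ on $[\psi_-,\psi_+]$, so $\Gamma(k^*)=\Gamma_{\psi^*}(k^*)$. Therefore $\Gamma(k)\ge\Gamma(k^*)+\frac12\|k-k^*\|_W^2$, and (13) gives $k_\epsilon\to k^*$.

For (iii), $W-\lambda I$ is compact, so $Wv=0$ for some $v\ne0$. Since $l''\ge0$ and $j_0\ge0$, we must have $\langle v,M_\kappa v\rangle>0$ for $\kappa=u_1$ or $\kappa=u_2$. The open set $\{\langle v,z\rangle\ne0\}$ then has positive $\nu_t^\pm$-measure for all small $t$. The loss is flat on one side of $\kappa$ and has nonzero slope on the other. Thus $l'(U)\langle v,Z\rangle$ is not almost surely constant, and it differs from $\lambda\langle v,w_0\rangle$ with positive probability. For such points $z_0$, $\Gamma$ is unbounded below on $\mathbb Rv$. By (13), $k_\epsilon$ has no bounded subsequence. □

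**Corollary 1.** *For the kernels $x^Tx'$ and $1+x^Tx'$ on $\mathbb R^p$ with $p\ge2$, the influence function is unbounded for every admissible loss.*

*Proof.* Since $\mathbb E[l'(U)Z]=\lambda w_0\ne0$, some point has $u_0\notin\mathcal K$ and $l'(u_0)\ne0$. Move its input to infinity along a line on which $f_0$ is constant, and use (12). □

**Remark 1.** Comparing (5) and (12) identifies the unevaluated term as $\gamma_0=-\sum_\kappa j_\kappa M_\kappa\operatorname{IF}(z_0)$. By Corollary 1, the boundedness claims for the linear machines in [4–6] do not hold uniformly in the contaminating point.

### 4.2. Maximum Bias

Define the maximum bias and the leverage ratio by

$$B(\epsilon)=\sup_Q\ \sup_{w\in S(F_{\epsilon,Q})}\|w-w_0\|_W,\qquad\Lambda(x)=\frac{\sqrt{K(x,x)}}{1+|f_0(x)|}.\tag{14}$$

**Theorem 2** (dichotomy). *We always have $\limsup_{\epsilon\downarrow0}B(\epsilon)/\sqrt\epsilon\le\sqrt{2s}$. Moreover:*

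*(i) If $\Lambda$ is bounded, then $B(\epsilon)\asymp\epsilon$.*

*(ii) If $\Lambda$ is unbounded, then $\limsup B(\epsilon)/\sqrt\epsilon>0$. If also $\mathcal X$ is connected and $\phi$ is continuous, then $B(\epsilon)\asymp\sqrt\epsilon$.*

*(iii) Suppose that $\phi$ is continuous and that, for every $M$, $\Lambda$ is unbounded on some connected subset of $\{|f_0|\ge M\}$. Then $B(\epsilon)\sim\sqrt{2s\epsilon}$.*

*Proof.* Lemma 2, (8) and (11) give $\frac12\|h\|_W^2\le s\epsilon+o(\epsilon)$ uniformly in $Q$. This is the upper bound.

For (i), let $\Lambda^*=\sup\Lambda$. On the ball $\|w-w_0\|\le1/(2\Lambda^*)$,

$$\|z\|\le\Lambda^*(1+|\langle w_0,z\rangle|)\le\Lambda^*(2+|1-\langle w,z\rangle|)+\tfrac12\|z\|.$$

Since $(1+|u|)l'(u)$ is bounded, the maps $w\mapsto l(1-\langle w,z\rangle)$ are Lipschitz on this ball with a constant independent of $z$. For small $\epsilon$ all minimizers lie in the ball, so (9) and (11) give $B(\epsilon)\le C\epsilon$. For the lower bound, choose a label so that $\langle w_0,z_0\rangle\le0$. Then $\psi_\pm\ge0$, and $\langle Wk(\psi),w_0\rangle\le-\lambda\|w_0\|^2$ for every $\psi\ge0$. Theorem 1 gives $\liminf B(\epsilon)/\epsilon>0$.

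For (ii) and (iii), put

$$\delta(x)=\frac{1+|f_0(x)|}{\langle\phi(x),W^{-1}\phi(x)\rangle^{1/2}},$$

so that $1/\delta$ is comparable to $\Lambda$. Fix $b,u'>0$ with $b^2/2<l(u')$, and suppose that $\delta(x)=b\sqrt\epsilon$. Contaminate at $z=y\phi(x)$, with the label chosen so that $u=1-\langle w_0,z\rangle=1+|f_0(x)|$.

The displacement $h^*=uW^{-1}z/\langle z,W^{-1}z\rangle$ gives this point zero loss and has $\|h^*\|_W=b\sqrt\epsilon$. Compare a minimizer $w_0+h$ with $w_0+h^*$. By Lemma 2 and (8),

$$l(u-\langle h,z\rangle)\le b^2/2+o(1),$$

uniformly in $x$. Hence $u-\langle h,z\rangle<u'$ for small $\epsilon$. Since $\langle h,z\rangle\le\|h\|_W\,u/\delta(x)$, we obtain

$$B(\epsilon)\ge\left(1-\frac{u'}{1+|f_0(x)|}\right)b\sqrt\epsilon.\tag{15}$$

For (ii), choose $u'<1$ with $l(u')>0$, and then $b$ small. The equation $\delta(x)=b\sqrt\epsilon$ has solutions for a sequence $\epsilon\to0$. In the connected case, it has solutions for all small $\epsilon$ by the intermediate value theorem.

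For (iii), take any $b<\sqrt{2s}$ and a corresponding $u'$. Solve the equation in the connected subset of $\{|f_0|\ge M\}$. In (15), let $\epsilon\to0$, then $M\to\infty$, and then $b\uparrow\sqrt{2s}$. □

**Corollary 2.** *Every bounded kernel has $B(\epsilon)\asymp\epsilon$. For $K(x,x')=(1+x^Tx')^d$ on $\mathbb R^p$, suppose that $f_0$ is nonconstant, and let $f_d$ be its homogeneous part of degree $d$. Then $B(\epsilon)\asymp\epsilon$ if $f_d$ has no zero on the unit sphere, and $B(\epsilon)\sim\sqrt{2s\epsilon}$ otherwise. The second case always occurs when $d$ is odd and $p\ge2$.*

*Proof.* If the kernel is bounded, or if $f_d$ has no zero on the sphere, then $\Lambda$ is bounded. If $f_d\equiv0$, apply Theorem 2(iii) to tails of a ray on which the leading form of $f_0$ is nonzero.

In the remaining case, follow an arc $e(t)$ of the sphere from a point where $f_d\ne0$ up to, but not including, its first zero. Put $x(t)=\rho(t)e(t)$ with $\rho(t)=A/|f_d(e(t))|$. For large $A$ we have $\rho\ge1$ and

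$$(A-C)\rho^{d-1}\le|f_0(x(t))|\le(A+C)\rho^{d-1}.$$

Thus $|f_0|\ge M$ on this curve if $A$ is large enough, and $\Lambda\to\infty$ along it. Theorem 2(iii) applies. Finally, an odd continuous function on a connected sphere has a zero. □

### 4.3. Exact Influence Set

In this subsection the kernel is linear and $2\le\dim H\le\infty$. For $R\in[1,\infty]$, put $r=\min(\epsilon R,\sqrt\epsilon)$ and define the *influence set*

$$D(\epsilon,R)=\{w-w_0:\ w\in S(F_{\epsilon,Q}),\ Q(\|x\|\le R)=1\}.$$

We compare it, in the Hausdorff distance $d_H$, with

$$\mathcal E_0(\epsilon)=\{h:\ \langle Wh,w_0\rangle=0,\ \|h\|_W^2\le2s\epsilon\},\tag{16}$$

$$\mathcal E(\epsilon,R)=\left\{h\in\mathcal E_0(\epsilon):\ \frac{\|Wh\|^2}{\epsilon^2R^2}+\frac{\theta\|h\|_W^2}{\epsilon}\le L^2\right\}.\tag{17}$$

#### 4.3.1. Contaminated Distributions

**Theorem 3** (influence set). *Let $\epsilon\to0$ and $R\to\infty$, where $R=\infty$ is allowed.*

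*(i) For every admissible loss, if $\epsilon R^2\to\infty$, then $d_H(D(\epsilon,R),\mathcal E_0(\epsilon))=o(\sqrt\epsilon)$.*

*(ii) For the CaEN loss, with no condition on the relative rates,*

$$d_H\bigl(D(\epsilon,R),\mathcal E(\epsilon,R)\bigr)=o(r).$$

*Both statements remain true if $Q$ is restricted to point masses.*

*Proof.* We argue along arbitrary sequences of parameters, contaminations and minimizers. If $\epsilon R^2\to\infty$, then $d_H(\mathcal E,\mathcal E_0)=o(\sqrt\epsilon)$, because $2\theta s\le L^2$. By passing to subsequences, we may therefore assume in (ii) that $\epsilon R^2$ is bounded. Let $\mathcal T$ be $\mathcal E_0/r$ in case (i) and $\mathcal E/r$ in case (ii).

For later use, we allow the clean objective to be any $\bar J$, with base point $\bar w\to w_0$, satisfying the following two properties.

- **(P1)** $\bar J(\bar w+rk)-\bar J(\bar w)=r^2\bigl(\frac12\|k\|_W^2+o(1)\bigr)$, uniformly for bounded $k$.
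- **(P2)** All minimizers of $(1-\epsilon)\bar J+\epsilon J_Q$ lie within $O(r)$ of $\bar w$, uniformly in the permitted $Q$.

By Lemmas 1 and 2, the pair $(J,w_0)$ has both properties.

Put $\alpha=\epsilon/r^2$ and $\beta=\epsilon R/r$. Then

$$\min(\alpha,\beta)=1,\qquad\alpha r\to0,\qquad\alpha rR=\beta.$$

In particular, the sets $\mathcal T$ are uniformly bounded. Let $w=\bar w+rk$ be a contaminated minimizer, and write $u=1-\langle w,z\rangle$. For bounded $v$, comparison with $w+rv$ gives

$$0\le\langle Wk,v\rangle+\tfrac12\|v\|_W^2+\alpha\int[l(u-r\langle v,z\rangle)-l(u)]\,dQ+o(1).\tag{18}$$

The penalty in $J_Q$ contributes only $O(\alpha r)$ here.

*Step 1: every rescaled minimizer is close to $\mathcal T$.* Put $\bar l=\int l(u)\,dQ$. Taking $v=-k$ gives

$$\tfrac12\|k\|_W^2+\alpha\bar l\le\alpha s+o(1).\tag{19}$$

Next, boundedness of $(1+|u|)l'(u)$ implies $|l(1-\rho b)-l(1-b)|\le C|\rho-1|$ for all $b\in\mathbb R$ and $\rho\in[\frac12,2]$. Thus for $v=\sigma w$, with $\sigma$ fixed, the integral term in (18) is $O(\alpha r)$. Taking both signs of $\sigma$, passing to the limit and then letting $\sigma\to0$ gives $\langle Wk,w\rangle\to0$. Hence $\langle Wk,w_0\rangle\to0$.

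In case (ii) we also use the inequality

$$l(u+b)-l(u)\le\sqrt{(1-\theta)^2+2\theta l(u)}\,|b|+\tfrac\theta2b^2.\tag{20}$$

It is trivial if $l(u)=s$. Otherwise $l(u)=a(u)$ and $l(u+b)\le a(u+b)$. The piecewise linear part of $a$ is $(1-\theta)$-Lipschitz, and its quadratic part $a_2$ has a $\theta$-Lipschitz derivative. By (1) and $\tau^2\le\tau$, we have $(1-\theta+|a_2'(u)|)^2\le(1-\theta)^2+2\theta a(u)$. This proves (20).

If $k\ne0$, take $v=-\sigma Wk/\|Wk\|$ in (18), with $\sigma>0$ fixed. Since $\alpha r^2R^2=\epsilon R^2$ is bounded, (20) and Jensen's inequality give

$$\sigma\|Wk\|\le\sigma\beta\sqrt{(1-\theta)^2+2\theta\bar l}+C\sigma^2+o(1).$$

As $\sigma$ is arbitrary, $\|Wk\|^2/\beta^2\le(1-\theta)^2+2\theta\bar l+o(1)$. Eliminating $\bar l$ by (19), we obtain

$$\frac{\|Wk\|^2}{\beta^2}+\frac{\theta\|k\|_W^2}{\alpha}\le L^2+o(1).$$

In both cases, $k$ satisfies the constraints defining $\mathcal T$ up to $o(1)$. Subtract its $W$-orthogonal projection on $w_0$ and multiply by a factor $1-o(1)$. This gives a point of $\mathcal T$ at distance $o(1)$ from $k$.

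*Step 2: every point of $\mathcal T$ is nearly attained.* Fix $\eta\in(0,1)$, take $k^*\in(1-\eta)^2\mathcal T$, and put $w^*=\bar w+rk^*$. Since $Wk^*\perp w_0$ and $w^*\to w_0$, there is a unit vector $e\perp w^*$ with $Wk^*=\|Wk^*\|e+o(1)$. Let $Q$ be the point mass at

$$z=(1-u^*)\frac{w^*}{\|w^*\|^2}+Te,$$

where $u^*$ and $T$ are chosen below. The residual of $z$ at $w^*$ is $u^*$. For any rescaled minimizer $k$, put $v=k^*-k$, so that $u=u^*+r\langle v,z\rangle$. Then (18) yields

$$\alpha l(u)\le\alpha l(u^*)+\tfrac12\|k^*\|_W^2+o(1),\tag{21}$$

$$\tfrac12\|v\|_W^2\le\langle Wk^*,v\rangle-\alpha[l(u)-l(u^*)]+o(1).\tag{22}$$

In case (i), eventually $\alpha=1$. Take $u^*=0$ and $T=\min(R/2,1/\epsilon)$. Then $\|z\|\le R$ eventually, and $rT\to\infty$. By (21), $l(u)\le(1-\eta)s+o(1)$, so $u$ is bounded above. Since $u=rT\langle v,e\rangle+o(1)$, it follows that $\langle Wk^*,v\rangle\le o(1)$. Now (22) gives $v\to0$.

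In case (ii), take $T=(1-\eta)R$ and put $\psi=\|Wk^*\|/((1-\eta)\beta)$. The definition of $\mathcal T$ gives

$$\psi^2+\frac{\theta\|k^*\|_W^2}{\alpha}\le(1-\eta)^2L^2,\qquad\frac{\|k^*\|_W^2}{2\alpha}\le(1-\eta)s.$$

If $\psi\le1-\theta$, let $u^*=0$. Otherwise $\theta>0$, and we let $u^*=(\psi-1+\theta)/\theta$, so that $a(u^*)=(\psi^2-(1-\theta)^2)/(2\theta)$. Either way, $\psi$ is a subgradient of $a$ at $u^*$, and

$$a(u^*)+\frac{\|k^*\|_W^2}{2\alpha}\le(1-\eta)s.\tag{23}$$

In particular, $0\le u^*<u_2$. Hence $\|z\|\le R$ eventually, and $\alpha r\psi z=Wk^*+o(1)$. By (21) and (23), $l(u)<s$ eventually, so $l=a$ at both $u$ and $u^*$. Convexity of $a$ gives

$$\alpha[l(u)-l(u^*)]\ge\alpha r\psi\langle v,z\rangle=\langle Wk^*,v\rangle+o(1).$$

Again (22) gives $v\to0$. Letting $\eta\downarrow0$ completes the proof. □

**Corollary 3.** *For the linear CaENSVM, let $\chi=\sup\{\langle e,W^{-1}e\rangle:\|e\|=1,\ e\perp w_0\}$. As $\epsilon\to0$ and $R\to\infty$ through finite values,*

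$$\sup_{h\in D(\epsilon,R)}\|h\|_W^2\sim\min\left\{\frac{L^2\chi\,\epsilon^2R^2}{1+\theta\chi\,\epsilon R^2},\ 2s\epsilon\right\}.\tag{24}$$

*For unrestricted outliers and every admissible loss, $B(\epsilon)\sim\sqrt{2s\epsilon}$.*

*Proof.* In (16) and (17), write $Wh=te$ with $e\perp w_0$ and $\|e\|=1$. Maximize over $t$ and then over $e$. The right side of (24) has order $r^2$, so the error in Theorem 3 is negligible. □

**Remark 2.** When $\epsilon R^2\to0$, the bias in (24) is $L\sqrt\chi\,\epsilon R$ to first order, as (12) suggests. For $\theta<1$, the right side of (24) saturates at $\epsilon R^2=2s/(\chi(1-\theta)^2)$. More distant outliers cause no further damage to first order.

**Remark 3.** The cap is what makes the bias vanish. Suppose the uncapped loss $a$ has clean minimizer $w_a\ne0$, and contaminate at $z=-Tw_a$. Comparison with $w=0$ gives $\epsilon\,a(1+T\langle w,w_a\rangle)\le a(1)$, so $\limsup_{T\to\infty}\langle w,w_a\rangle\le0$. The supremum of $\|w-w_a\|$ is therefore at least $\|w_a\|$ for every $\epsilon>0$.

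#### 4.3.2. Contaminated Samples

Let $F_n$ be the empirical distribution of $n$ independent observations from $F$, and let $\hat w\in S(F_n)$. An adversary who sees the sample appends $m\ge1$ points of norm at most $R$. Put $\epsilon=m/(n+m)$, and let $D_n$ be the set of all resulting displacements $w-\hat w$. Probabilities are outer probabilities where necessary.

**Theorem 4.** *Suppose that $n\to\infty$, $m/n\to0$, $R\to\infty$ and $\liminf nr^2>0$. Then both parts of Theorem 3 hold with $D_n$ in place of $D(\epsilon,R)$ and $o_P$ in place of $o$. In particular, for one unrestricted outlier and any admissible loss,*

$$\sqrt n\,\sup_{h\in D_n}\|h\|_W\longrightarrow\sqrt{2s}\quad\text{in probability}.$$

*Proof.* We verify (P1) and (P2) for $J_n=J_{F_n}$ and $\hat w$. Write

$$\Delta(h)=(J_n-J)(w_0+h)-(J_n-J)(w_0)=\langle\xi_n,h\rangle+\omega_n(h),$$

where $\xi_n=-\int l'(1-\langle w_0,z\rangle)z\,d(F_n-F)$. Then $\mathbb E\|\xi_n\|^2\le C/n$. Put

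$$A_\delta=\sup\{|l'(U-b)-l'(U)|:\ |b|\le\delta\|Z\|,\ U-b\notin\mathcal K\}.$$

These variables are uniformly bounded and tend to zero almost surely as $\delta\downarrow0$. The function $b\mapsto l(U-b)-l(U)+l'(U)b$ vanishes at zero and is $A_\delta$-Lipschitz for $|b|\le\delta\|Z\|$.

The contraction inequality [17, Theorem 4.12] states that, for Rademacher signs $\sigma_i$ and $A_i$-Lipschitz functions $g_i$ vanishing at zero,

$$\mathbb E\sup_b\Bigl|\sum\sigma_ig_i(b_i)\Bigr|\le2\,\mathbb E\sup_b\Bigl|\sum\sigma_iA_ib_i\Bigr|,$$

where $b$ ranges over any bounded subset of $\mathbb R^n$. Together with symmetrization, it gives

$$\mathbb E\sup_{\|h\|\le\delta}|\omega_n(h)|\le\frac{4\delta}{\sqrt n}\bigl(\mathbb E[A_\delta^2\|Z\|^2]\bigr)^{1/2}.\tag{25}$$

In particular, $\mathbb E\sup_{\|h\|\le\delta}|\Delta(h)|\le C\delta/\sqrt n$ for all $\delta$.

We localize by the usual peeling argument [18]. Inequality (11) also holds with $J_n$ in place of $J$. Hence every clean or contaminated minimizer $w_0+h$ satisfies

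$$\mu\|h\|^2\le|\Delta(h)|+C(r\|h\|+r^2).$$

For large $M$, Markov's inequality bounds the probability that this has a solution with $2^jMr<\|h\|\le2^{j+1}Mr$ by $C/(2^jMr\sqrt n)$. Summing over $j\ge0$ shows that all these minimizers lie within $O_P(r)$ of $w_0$. This gives (P2).

Put $k_n=-W^{-1}\xi_n/r=O_P(1)$. By (8) and (25), uniformly for bounded $k$,

$$r^{-2}[J_n(w_0+rk)-J_n(w_0)]=\tfrac12\|k-k_n\|_W^2-\tfrac12\|k_n\|_W^2+o_P(1).$$

Thus $\hat w=w_0+rk_n+o_P(r)$, and (P1) holds in probability.

Given $\eta>0$, a diagonal choice provides events of probability at least $1-\eta$, for large $n$, on which (P1), (P2) and $\hat w\to w_0$ hold with deterministic bounds. The proof of Theorem 3 applies along every sequence of outcomes in these events, and hence uniformly on them. Its point masses are realized by $m$ identical outliers. □

### 4.4. Optimality of the Rate

Let $\mathcal P(\mu,V)$ consist of the distributions $G$ with $\int\|z\|^2dG\le V$ whose minimizer $w_G$ satisfies $J_G(w)-J_G(w_G)\ge\mu\|w-w_G\|^2$ for all $w$. By (11) and $\|w_G\|^2\le2s/\lambda$, the bias of the machine in the norm of $H$ is at most $C\sqrt\epsilon$ throughout this class. Here $C$ depends only on $\lambda,s,\mu$. The matching lower bound uses the classical argument of overlapping contamination neighborhoods [12, 19].

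**Theorem 5.** *Consider the linear CaENSVM with $\dim H\ge2$, and suppose that $J$ is $C^2$ near $w_0$. Let $V\ge\mathbb E\|Z\|^2+1$. For all sufficiently small $\mu'>0$ there is $c_0>0$ such that, for all small $\epsilon$, every $H$-valued functional $\Theta$ of distributions satisfies*

$$\sup_{G\in\mathcal P(\mu',V)}\ \sup_Q\|\Theta(G_{\epsilon,Q})-w_G\|\ge c_0\sqrt\epsilon.$$

*Proof.* Decrease $\mu$ in (9) so that $J-\mu\|\cdot\|^2$ is convex near $w_0$. Fix a unit vector $e\perp w_0$ and a small $t\in(0,1)$. Let $G$ be the $\epsilon$-contamination of $F$ at

$$z=(1-u_2/2)\frac{w_0}{\|w_0\|^2}+\frac t{\sqrt\epsilon}\,e.$$

For small $\epsilon$, its second moment is at most $V$, and $\|z\|\le2t/\sqrt\epsilon$. By Lemma 2, any minimizer $w_G$ satisfies $\|w_G-w_0\|\le Ct\sqrt\epsilon$, with $C$ independent of $t$.

On the ball of radius $\rho=u_2\sqrt\epsilon/(8t)$ about $w_0$, the residual of $z$ stays in $[u_2/4,3u_2/4]$, where $l$ is smooth and convex. For small $t$, we have $\|w_G-w_0\|\le\rho/2$. Strong convexity gives $J_G(w)-J_G(w_G)\ge\frac\mu2\|w-w_G\|^2$ on the ball. For $w=w_0+h$ outside it, and small $t$,

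$$J_G(w)-J_G(w_G)\ge J_G(w)-J_G(w_0)\ge\tfrac\mu2\|h\|^2-Ct\sqrt\epsilon\,\|h\|\ge\tfrac\mu4\|h\|^2\ge\tfrac\mu9\|w-w_G\|^2.$$

Hence $F,G\in\mathcal P(\mu/9,V)$.

At $w_G$, stationarity reads $(1-\epsilon)\nabla J(w_G)=\epsilon(l'(u)z-\lambda w_G)$ with $l'(u)\ge l'(u_2/4)>0$. The right side has norm of exact order $\sqrt\epsilon$, while $\|\nabla J(w_G)\|\le C\|w_G-w_0\|$. Thus $\|w_G-w_0\|\ge2c_0\sqrt\epsilon$ for some $c_0>0$. Finally, $G$ is an $\epsilon$-contamination both of $F$ and of itself, and $\Theta(G)$ is at distance at least $c_0\sqrt\epsilon$ from one of the two targets. □

### 4.5. Arbitrary Distributions

We now drop Assumptions 1–3 and fix $\epsilon\in(0,1)$. The following is a counterpart, for separating hyperplanes, of the regression formulas in [13, 15]. Put

$$A(w)=\frac\lambda2\|w\|^2+(1-\epsilon)\int l(1-\langle w,z\rangle)\,dF,\qquad A_*=\min A.$$

**Proposition 1.** *Let the kernel be linear on $\mathbb R^p$, $p\ge2$, and let $l(-\infty)=s$, as for the CaEN loss with $\tau>0$. Let $F$ be any distribution with $A_*+s\epsilon<A(0)$, and let $\mathcal L$ be a line through the origin.*

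*(i) If $\mathcal L$ meets $S(F_{\epsilon,Q})$ for some $Q$, then $\min_{\mathcal L}A\le A_*+s\epsilon$.*

*(ii) If $\min_{\mathcal L}A<A_*+s\epsilon$, then $\mathcal L$ is a limit of lines spanned by such minimizers.*

*Proof.* The contaminated objective lies between $A$ and $A+s\epsilon$. Hence every minimizer satisfies $A(w)\le A_*+s\epsilon$. This proves (i) and keeps all minimizers uniformly away from zero.

For (ii), let $w^*$ minimize $A$ on $\mathcal L$; it is nonzero. Let $Q_T$ be the law of $w^*/\|w^*\|^2+T\xi$, with $\xi$ standard normal on $\mathcal L^\perp$. Its loss at $w^*$ is zero. Any $w_T\in S(F_{\epsilon,Q_T})$ therefore satisfies

$$\int l(1-\langle w_T,z\rangle)\,dQ_T\le\frac{A(w^*)-A_*}{\epsilon}<s.$$

Suppose that $\operatorname{dist}(w_T,\mathcal L)$ stays bounded away from zero along a sequence $T\to\infty$. The residual is then normal with variance tending to infinity, so the integral tends to $s$, a contradiction. □

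## 5. Examples

### 5.1. Gaussian Classes

Let $x\mid y\sim N(y\bar z,\sigma^2I_p)$ with $\bar z\ne0$ and $p\ge2$, and use the linear kernel. Suppose that $l$ is differentiable at $1$ with $l'(1)>0$. For the CaEN loss this means $s>1-\theta/2$, which holds for all parameter values used in [4]. We show that *Assumptions 1–3 hold for all but countably many $\lambda$*.

The derivative of $J$ at zero in the direction $\bar z$ is negative, so zero is not a minimizer. Away from zero,

$$J(w)=\tfrac\lambda2\|w\|^2+g(\|w\|,\langle w,\bar z\rangle)$$

with $g$ real analytic. Hence $\nabla J(w)=b(w)w-\mathbb E[l'(U)]\bar z$ for a scalar function $b$, where now $U=1-\langle w,Z\rangle$.

At a minimizer, $\lambda\|w\|^2=\mathbb E[l'(U)(1-U)]$. Since $ul'(u)\ge0$, this gives $\mathbb E[l'(U)]>0$. Therefore $b(w)\ne0$ and $w$ is parallel to $\bar z$. The Hessian at $w$ is $b(w)I$ plus a multiple of $\bar z\bar z^T$, so minimality forces $b(w)>0$. Thus $w=\rho\bar z/\|\bar z\|$, where $\rho>0$ minimizes $\lambda\rho^2/2+g_1(\rho)$ and $g_1(\rho)=g(\rho,\rho\|\bar z\|)$.

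The minimum value is concave in $\lambda$, and every minimizer supplies the supergradient $\rho^2/2$. The minimizer is therefore unique outside a countable set of $\lambda$. The remaining eigenvalue of the Hessian is $\lambda+g_1''(\rho)$. It vanishes only if $\lambda$ is a critical value of the analytic function $-g_1'(\rho)/\rho$, and there are at most countably many such values. Assumption 2 follows from the Gaussian density, and $W$ is the Hessian by (8).

For the ramp loss, (7) shows that $W$ acts on $\bar z^\perp$ as multiplication by $\lambda+\sigma^2(\pi(0)-\pi(s))$, where $\pi$ is the density of $U$. The operator $W_0$ in (5) is just $\lambda I$.

### 5.2. Bounded Influence with Square-Root Bias

Take $\mathcal X=\mathbb R$, $K(x,x')=(1+xx')^2$, the ramp loss with $s=2$, and $\lambda=10$. Let $F$ give equal mass to $(1,+1)$ and $(-1,-1)$.

Every minimizer satisfies $5\|w\|^2\le J(0)=1$. On that ball both residuals lie in $(0,2)$, so $J$ is quadratic. We find $f_0(x)=x/5$ and $W=10I$, and Assumptions 1–3 hold.

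Since $l'(1-yf_0(x))=0$ for $|x|>5$, Theorem 1 gives a bounded influence function. The quadratic part of $f_0$ vanishes, however, so Corollary 2 gives $B(\epsilon)\sim2\sqrt\epsilon$. A bounded influence function thus does not imply bias of order $\epsilon$.

## 6. Conclusion

Capping the loss does not bound the influence function of a linear SVM in dimension two or more. It does reduce the worst-case bias from a constant to $\sqrt{2s\epsilon}$ in the curvature norm, and this order is optimal under a second moment bound. For the CaEN loss, (17) describes all attainable displacements to first order. For general kernels, the bias has order $\epsilon$ exactly when $\sqrt{K(x,x)}/(1+|f_0(x)|)$ is bounded.

As in [4, Theorem 1], the results concern global minimizers. They do not cover other stationary points that a local algorithm may return. The shape of the influence set for nonlinear unbounded kernels is also left open.
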